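# The Price of Numbers: Voting Distortion as the Exact Threshold for Approximate Nash Equilibria in Many-Player Context-Ordinal Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a context-ordinal game, each player reports only a ballot, such as a ranking of her actions, for every joint action of her co-players. Voting rules turn these ballots into equilibria. We ask how well such equilibria approximate a Nash equilibrium of the hidden cardinal game, and how much further elicitation it takes to do better. Fix the number $m$ of actions and a finite ballot format, let utilities lie in $[0,1]$, and let $D$ be the additive distortion of the best voting rule for that format. We prove an all-or-nothing law. For any number $n$ of players, the ballots alone determine a $D$-Nash equilibrium. For every fixed $\epsilon<D$, finding an $\epsilon$-Nash equilibrium takes $2^{\Omega(n)}$ bits of communication in the worst case, even if all ballots are public and the protocol may randomize and ask arbitrary questions. For rankings, $D=\frac12-\frac1{2m}$, and maximal lotteries guarantee $\frac12$. The barrier disappears if players rank all joint actions. The best guarantee over all games without numbers is then $1/e$, and $O(n^2\log m/\epsilon)$ bits give an $\epsilon$-Nash equilibrium. The upper bounds concern information, not running time.

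## 1 Introduction

Equilibrium analysis runs on utilities, and utilities are hard to obtain. People can usually say which option they prefer, but rarely by how much. Gemp, Qian, Lanctot and Larson [16] showed that such statements suffice to define mixed equilibria. Each joint action of a player's co-players casts a ballot over her actions, and a voting rule elects her best response. The fixed points are called *context-ordinal Nash equilibria*.

The players may still have utilities that nobody has measured. How far from a Nash equilibrium of that hidden game must an ordinal solution be? Gemp et al. bound this error for fictitious play in two-player games using the *distortion* of the voting rule, and obtain $3/4$ at best. A second question matters more to anyone deciding whether to work without numbers: could a modest amount of further elicitation reduce the error? In elections it can, since a few numerical queries per voter sharply reduce distortion [2].

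We show that in games with many players it cannot. For a fixed number of actions, utilities in $[0,1]$, and any finite ballot format, the worst-case limit is exactly the optimal distortion $D$ (Theorem 2). The context-ordinal equilibria of an optimal voting rule attain $D$ with no numbers at all. Improving on $D$ by any constant requires exponentially many bits, whatever questions are asked. In this regime, best responding by voting is therefore optimal among all methods with subexponential elicitation, ordinal or not.

The main obstacle is that the players are allowed a large regret. Standard reductions force players to imitate a fixed-point computation, which needs the allowed regret to be tiny. Here it is nearly as large as the regret of a player who knows only her ballots. The hard instance must also be invisible in those ballots. We construct utilities that depend stably on the co-players' actions and yet, away from a few hidden solutions, are about as bad for the players as utilities drawn at random.

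We compute $D$ for common ballot formats. We also show that the barrier comes from eliciting each context separately. If players rank all joint actions, polynomially many bits achieve any fixed accuracy (Theorem 3).

## 2 Background & Related Work

We first fix the model of elicitation, and then review work on ordinal information and on lower bounds for equilibria.

### 2.1 Games and Elicitation

There are $n$ players. Each has the action set $\mathcal A=\{0,\dots,m-1\}$, where $m\ge2$, and a utility function $u_i:\mathcal A^n\to[0,1]$. Mixed strategies lie in the simplex $\Delta^{\mathcal A}$. The *regret* of player $i$ at a mixed profile $x$ is $\max_b u_i(b,x_{-i})-u_i(x)$. The profile is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if every regret is at most $\epsilon$.

In an *elicitation protocol*, each player privately knows her own utility function. Players write bits on a public board and may use public random coins. The output is a mixed profile determined by the board and the coins. The *cost* is the worst-case number of bits written, and computation is free. This covers an analyst who adaptively asks any questions with finitely many possible answers, such as comparisons between lotteries.

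We rely on one lower bound from the literature.

**Theorem 1** (Multiparty disjointness [1, 5]). *Fix $K\ge2$. Suppose $K$ parties hold sets $X_1,\dots,X_K\subseteq\{1,\dots,N\}$. They are promised that the sets are either pairwise disjoint, or have one common element and are otherwise pairwise disjoint. Any public-coin blackboard protocol that distinguishes the two cases with error at most $1/3$ costs $\Omega(N)$ bits, with a constant depending on $K$.*

### 2.2 Distortion and Ordinal Games

Distortion measures the welfare that a voting rule loses by seeing ballots instead of utilities [22]. We use its additive form, as in [8, 16], but we do not require utilities to sum to one.

In an *ordinal game*, each player ranks all joint actions [10]. Conitzer [9] studies mediated equilibria of such games that hold for all consistent utilities. Exact robustness is demanding. Barakat [6] shows, for continuous games, that a coarse correlated equilibrium valid for all utilities with the same unilateral preferences must be supported on pure Nash equilibria. Liu et al. [21] show that ranking feedback can force linear regret in online learning.

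### 2.3 Lower Bounds for Nash Equilibria

Building on [19], Babichenko [3] and Rubinstein [24] proved exponential query lower bounds for many-player games. Babichenko and Rubinstein [4] proved an exponential communication lower bound. These results hold for some small constant $\epsilon$.

For deterministic payoff queries, exponential bounds hold for all $\epsilon<1-1/m$ [17, 18]. Computational hardness at larger errors is studied in [13, 14]. None of these works gives the protocol the players' ordinal preferences for free.

## 3 Ballot Games & the Distortion Threshold

We identify a ballot with the set of utility vectors that it allows. Rankings, grades and top choices can then be treated together.

**Definition 1** (Ballot Game). A *ballot format* $\mathcal B$ is a finite, nonempty family of nonempty subsets of $[0,1]^{\mathcal A}$. A *$\mathcal B$-game* $\rho$ assigns a ballot $\rho_i(a_{-i})\in\mathcal B$ to each player $i$ and each context $a_{-i}$. Utilities $u$ are *consistent* with $\rho$ if $u_i(\cdot,a_{-i})\in\rho_i(a_{-i})$ for all $i$ and $a_{-i}$.

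The *ranking format* has one ballot for each weak order on $\mathcal A$, consisting of the vectors that represent that order. Its games are the context-ordinal games of [16].

**Definition 2** (Distortion). For a population of ballots $\pi\in\Delta^{\mathcal B}$ and a lottery $x\in\Delta^{\mathcal A}$, let
$$
\operatorname{dist}(x,\pi)=\max_{b\in\mathcal A}\sum_{\beta\in\mathcal B}\pi(\beta)\sup_{w\in\beta}\big(w(b)-w\cdot x\big).
$$
The *optimal distortion* of the format is
$$
D=D(\mathcal B)=\max_\pi\min_x\operatorname{dist}(x,\pi).
$$

**Definition 3** (Context-Ordinal Nash Equilibrium [16]). A voting rule $\nu$ maps each $\pi\in\Delta^{\mathcal B}$ to a nonempty convex set of lotteries. Let $\pi_i(x_{-i})$ be the law of $\rho_i(a_{-i})$ when $a_{-i}\sim x_{-i}$. A profile $x$ is a *CO-NE* under $\nu$ if $x_i\in\nu(\pi_i(x_{-i}))$ for all $i$.

The number $D$ is defined by a single election. Our main result says that it also governs elicitation in games.

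**Theorem 2** (Distortion Threshold). *Fix $m\ge2$ and a ballot format $\mathcal B$ with optimal distortion $D$.*

*(a) There is a voting rule under which every $\mathcal B$-game has a CO-NE, and every such CO-NE is a $D$-NE for all consistent utilities.*

*(b) For every $0\le\epsilon<D$ there is $c>0$ such that, for all large $n$, some $n$-player $\mathcal B$-game $\rho$ has the following property. Any elicitation protocol that outputs an $\epsilon$-NE with probability at least $2/3$, for every $u$ consistent with $\rho$, costs at least $2^{cn}$ bits.*

In (b), the protocol may be designed for $\rho$, so all ballots are free. In our construction each ballot depends on only a bounded number of co-players. The utilities take a bounded number of values, so the bound also holds for exact payoff queries. Reporting all utilities to within $\epsilon$ costs $2^{O(n)}$ bits. The worst-case cost is thus zero for $\epsilon\ge D$ and $2^{\Theta(n)}$ for $0<\epsilon<D$.

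*Proof of (a).* Let $\nu(\pi)=\arg\min_x\operatorname{dist}(x,\pi)$. The function $\operatorname{dist}$ is jointly continuous and is convex in $x$. So $\nu$ is convex-valued, and it is upper hemicontinuous by Berge's theorem. Kakutani's theorem gives a CO-NE. At any CO-NE $x$, and for any consistent $u$, the regret of player $i$ is at most $\operatorname{dist}(x_i,\pi_i(x_{-i}))\le D$. ∎

## 4 Hardness Below the Threshold

This section proves Theorem 2(b), with Lemmas 1–4 proved in the appendices. Fix $\epsilon<D$ and let $\delta=(D-\epsilon)/6$. Constants may depend on $m$, $\mathcal B$ and $\epsilon$, but never on $n$.

### 4.1 Staging the Worst Election

By minimax, the worst election comes with a finite list of *scenarios*. They share the same ballots, and every action does badly against a random one.

**Lemma 1** (Scenarios). *There are a prime $q>m$, an integer $L\ge1$, ballots $\beta_z$, actions $b_h$ and vectors $w_{h,z}\in\beta_z$, indexed by $z\in\mathbb Z_q$ and $h\in\{\pm1\}^L$, with the following property. The gains*
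$$
r_h(a)=\frac1q\sum_z\big(w_{h,z}(b_h)-w_{h,z}(a)\big)
$$
*satisfy $2^{-L}\sum_h r_h(a)\ge\epsilon+4\delta$ for every action $a$.*

To stage this election inside a game, $z$ must be nearly uniform. A bounded number of players can be forced to generate it, despite their large allowed regret.

**Lemma 2** (Coin). *Let $\epsilon\ge0$ and $\xi>0$, and let $q>m$ be prime. Suppose that for each action $a$ there is $w^a\in[0,1]^{\mathcal A}$ with $\max_b w^a(b)-w^a(a)>\epsilon$. Then there is a finite game in which every vector $u_i(\cdot,a_{-i})$ is one of the $w^a$, and which has the following property. In every $\epsilon$-NE, the sum $Z$ of all actions modulo $q$ has a law within $\xi$ of uniform in $\ell_1$.*

By averaging in Lemma 1, suitable vectors $w^a$ can be found among the $w_{h,z}$.

### 4.2 Hiding the Solutions

We would like to give each player a scenario that is bad for her current strategy. Nash's theorem says that this must fail somewhere. We hide the failures at the ends of long paths.

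A *path system* is a disjoint union of directed paths on $\{0,\dots,N\}$ in which $0$ has no predecessor. Single vertices count as paths. A *defect* is a vertex with no successor, or a vertex other than $0$ with no predecessor.

Write $|\cdot|$ for the Euclidean norm. For a vector with $d$ entries, which may themselves be vectors, let $\|p\|^2=\frac1d\sum_g|p_g|^2$. Inner products $\langle\cdot,\cdot\rangle$ are normalized in the same way.

**Lemma 3** (Embedding). *There are absolute constants $\mu,c_0,\Lambda_0>0$ with the following property. For every large $k$ there are $N\ge2^{c_0k}$, a pair of vertices $T(y)$ for each $y\in\mathbb R^k$, and a $\Lambda_0$-Lipschitz map $f_G:\mathbb R^k\to\mathbb R^k$ with $\|f_G\|\le1$ for each path system $G$, such that:*

*(i) $f_G(y)$ depends on $G$ only through the edges incident with $T(y)$;*

*(ii) if $\|f_G(y)-y\|\le\mu$, then $T(y)$ contains a defect of $G$.*

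Embeddings of this kind are due to [19, 24]. Appx. B gives a short proof using a cone over the paths, an idea of Lin and Sternfeld [20].

**Definition 4** (Tame Map). A family of maps $\Phi_G$ is *tame* if two conditions hold. First, a single deterministic procedure computes it, accessing $G$ only through at most $Q$ evaluations of $f_G$. Second, every $\Phi_G$ is $\Lambda$-Lipschitz. Here $Q$ and $\Lambda$ must not depend on $k$ or $G$. An input is *clean* for $\Phi_G$ if, at each evaluation point $y$, the pair $T(y)$ contains no defect.

A composition of boundedly many tame maps is tame.

### 4.3 Choosing Scenarios Stably

Utilities can depend only on realized actions, which are noisy samples of the strategies. If the chosen scenario fluctuated with this noise, its incentives would average out. We therefore need a Lipschitz rule that usually makes a definite choice.

The key step is to break most ties at once with a small perturbation. For a continuous perturbation that works on every input, Brouwer's theorem rules this out. It becomes possible if we ask for it only on clean inputs.

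**Lemma 4** (Tie-Breaking). *For all $\alpha,\eta\in(0,1)$ there are $\tau>0$, an integer $C$, and a tame map $P_G:\mathbb R^d\to\mathbb R^d$ with $d=Ck$, such that:*

*(i) $|P_G(t)_g-t_g|\le\alpha$ for all $t$ and $g$;*

*(ii) if $t$ is clean, then $|P_G(t)_g|\ge\tau$ for all but at most $\eta d$ indices $g$.*

We can now replace the random scenario of Lemma 1 by a deterministic one, using the method of conditional expectations.

**Lemma 5** (Stable Selection). *There are an integer $C$ and a tame map $\Sigma_G:(\Delta^{\mathcal A})^d\to([-1,1]^L)^d$, with $d=Ck$, that has the following property. For every clean $p$, at least $d/2$ indices $g$ satisfy*
$$
h_g:=\Sigma_G(p)_g\in\{\pm1\}^L\qquad\text{and}\qquad r_{h_g}\cdot p_g\ge\epsilon+3\delta. \tag{1}
$$

*Proof.* For $\sigma\in[-1,1]^L$ and $x\in\Delta^{\mathcal A}$, let
$$
r(\sigma,x)=\sum_h\prod_{l=1}^L\frac{1+\sigma_lh_l}{2}\;r_h\cdot x .
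$$
This function is affine in each $\sigma_l$, and $r(0,x)\ge\epsilon+4\delta$. Apply Lemma 4 with $\alpha=\delta/L$ and $\eta=1/(2L)$. Let $\operatorname{clip}$ truncate each coordinate to $[-1,1]$. For $l=1,\dots,L$ in turn, set
$$
t^l_g=\frac{\partial r}{\partial\sigma_l}\big((\sigma^1_g,\dots,\sigma^{l-1}_g,0,\dots,0),\,p_g\big),\qquad \sigma^l=\operatorname{clip}\big(P_G(t^l)/\tau\big).
$$
Output $\Sigma_G(p)_g=(\sigma^1_g,\dots,\sigma^L_g)$. The derivatives are fixed polynomials on a compact set, so $\Sigma_G$ is tame.

Step $l$ changes the value of $r$ at index $g$ by $\sigma^l_gt^l_g$. This is at least $-\alpha$, because $\sigma^l_g$ has the sign of $P_G(t^l)_g$, which is within $\alpha$ of $t^l_g$. The final value is therefore at least $\epsilon+3\delta$ at every index. If $p$ is clean, at most $L\eta d=d/2$ indices have some $|\sigma^l_g|<1$. ∎

### 4.4 The Game

Let $Q,\Lambda\ge1$ be the constants of $\Sigma$. Fix an integer $K\ge16Q/\delta$, and a multiple $M$ of $K$ with $M\ge32\Lambda^2/\delta$. Given path systems $G_1,\dots,G_K$, define a game with two kinds of players.

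- *Coin players* play the game of Lemma 2, with $\xi=\delta$ and with vectors taken from the $w_{h,z}$. They generate $Z$.
- *Workers* form $d=Ck$ blocks of size $M$. In every block, each of $K$ *parties* owns $M/K$ workers.

Let $\hat p(a)\in(\Delta^{\mathcal A})^d$ list the empirical action frequencies of the blocks. Let $a^{(j)}$ be the profile $a$ with worker $j$'s action reset to $0$. If $j$ lies in block $g$ and belongs to party $i$, set
$$
H_j(a)=\operatorname{sign}\Big(\Sigma_{G_i}\big(\hat p(a^{(j)})\big)_g\Big),\qquad u_j(a)=w_{H_j(a),\,Z(a)}(a_j).
$$
The sign is taken coordinatewise, with $\operatorname{sign}(0)=1$.

Neither $H_j$ nor $Z$ depends on $a_j$, so $u_j(\cdot,a_{-j})\in\beta_Z$. The coin players' utilities do not involve the graphs. Hence **all these games are consistent with one $\mathcal B$-game $\rho$**.

To obtain exactly $n$ players, take $k$ as large as possible and add dummy players with a fixed ballot and a fixed consistent utility vector. Then $k=\Theta(n)$.

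**Proposition 1.** *Let $G_1,\dots,G_K$ be spanning subgraphs of a path system $G$, and suppose each edge of $G$ is missing from at most one of them. If $x$ is an $\epsilon$-NE of the game, then $\bar p=\mathbb E_{a\sim x}\,\hat p(a)$ is not clean for $\Sigma_G$.*

*Proof.* Suppose $\bar p$ is clean. Let $S$ be the set of blocks satisfying (1) at $\bar p$, so that $|S|\ge d/2$.

Call party $i$ *faithful* if $\Sigma_{G_i}(\bar p)=\Sigma_G(\bar p)$. Each evaluation of $f_G$ involves at most four edges of $G$. A party holding every edge involved in computing $\Sigma_G(\bar p)$ reproduces that computation exactly. So at most $4Q$ parties are unfaithful.

The workers randomize independently, so $\mathbb E\|\hat p-\bar p\|^2\le1/M$. For a faithful party $i$, the Lipschitz bound and Markov's inequality give
$$
\frac1{|S|}\sum_{g\in S}\Pr\Big[\,\big|\Sigma_{G_i}(\hat p)_g-h_g\big|\ge\tfrac12\Big]\le\frac{8\Lambda^2}{M}. \tag{2}
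$$

Resetting one action moves $\hat p$ by at most $\sqrt2/(M\sqrt d)$ in the norm $\|\cdot\|$. It therefore moves any single block of $\Sigma_{G_i}(\hat p)$ by at most $\sqrt2\Lambda/M\le\frac12$. So outside the event in (2), each worker $j$ of party $i$ in block $g$ has $H_j=h_g$. Averaged over all workers in the blocks of $S$, the probability that $H_j\ne h_g$ is at most
$$
\frac{4Q}{K}+\frac{8\Lambda^2}{M}\le\frac\delta2 .
$$

Let worker $j$ in block $g\in S$ deviate to $b_{h_g}$. The coin $Z$ is independent of $a_j$, and its law is within $\delta$ of uniform by Lemma 2. Her gain is therefore at least
$$
r_{h_g}\cdot x_j-\delta-2\Pr[H_j\ne h_g].
$$
The strategies in block $g$ average to $\bar p_g$. By (1), the average gain over these workers is at least $\epsilon+3\delta-\delta-\delta>\epsilon$. This contradicts the assumption that $x$ is an $\epsilon$-NE. ∎

### 4.5 From Equilibria to Disjointness

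Each party sees most edges, but also sees many false defects. Finding a true defect amounts to intersecting sets. We make this precise by random relabeling, in the style of Raz and Wigderson [23].

*Proof of Theorem 2(b).* Let $\Pi$ be a protocol for $\rho$ that succeeds with probability at least $2/3$. Given an instance $X_1,\dots,X_K\subseteq\{1,\dots,N-1\}$ of the problem in Theorem 1, the parties proceed as follows.

1. With public coins, they draw a uniformly random directed path that starts at $0$ and visits all of $\{0,\dots,N\}$. They label its edges $1,\dots,N$ in uniformly random order.
2. Party $i$ forms $G_i$ by deleting the edges with labels in $X_i\cup\{N\}$. Let $G=\bigcup_iG_i$.
3. With fresh coins, they run $\Pi$ on the game of Section 4.4. Each party speaks for its own workers, and the other utilities are public. This gives a profile $x$.
4. They compute $\Sigma_G(\bar p)$. At each evaluation point $y$, every party announces its edges incident with $T(y)$. Let $W$ be the union of these pairs, so that $|W|\le2Q$.
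5. They accept if some edge of the full path incident with $W$ has a label lying in every $X_i$.

Steps 4 and 5 cost $O(\log N)$ bits. Disjoint sets are never accepted.

Suppose the sets share an element $s$. Then $G$ is the full path with the two edges labeled $s$ and $N$ cut out, and Proposition 1 applies. With probability at least $2/3$, the set $W$ contains a defect of $G$.

Condition on $G_1,\dots,G_K$ and on the coins of $\Pi$. This fixes $W$. The graph $G$ consists of the path containing $0$ and two other paths. Consider two operations on the randomness of Step 1:

- exchanging the order of the two other paths, with their labels carried along;
- exchanging the labels of the two cut edges.

Both are measure-preserving involutions that leave every $G_i$ unchanged. So the order of those two paths and the position of the label $s$ are conditionally uniform and independent.

Every defect is incident with a cut edge in at least one of the two orders. Any fixed defect is therefore incident with the edge labeled $s$ with conditional probability at least $1/4$. The parties thus accept with probability at least $1/6$.

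Seven repetitions solve the disjointness problem with error below $1/3$. By Theorem 1, the cost of $\Pi$ is at least $\Omega(N)-O(\log N)=2^{\Omega(n)}$. ∎

## 5 Applications

We apply the threshold to common ballots, and then compare it with what rankings of all joint actions achieve.

### 5.1 What a Ballot Is Worth

**Proposition 2.** *With $m$ actions and utilities in $[0,1]$, the optimal distortions are as follows.*

| Ballot in each context | Threshold $D$ |
|---|---|
| No information | $1-\frac1m$ |
| One best action | $\left(1-\frac1m\right)^2$ |
| A ranking of the actions | $\frac12\left(1-\frac1m\right)$ |
| For each action, one of $J$ equal closed subintervals of $[0,1]$ containing its utility | $\frac1J\left(1-\frac1m\right)$ |

Rankings exactly halve the regret of uninformed play. They are worth the same as one calibrated bit per action.

The proof, in Appx. D, shows that for rankings
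$$
\operatorname{dist}(x,\pi)=\max_b\sum_a x_a\,\pi(b\succ a). \tag{3}
$$
A *maximal lottery* [15] satisfies $\sum_ax_a\pi(b\succ a)\le\sum_ax_a\pi(a\succ b)$ for every $b$. The two sides sum to at most $1$, so its distortion is at most $\frac12$.

**Corollary 1.** *In any context-ordinal game, every CO-NE under maximal lotteries is a $\frac12$-NE for all consistent utilities in $[0,1]$. For fixed $m$ and fixed $\epsilon<\frac12-\frac1{2m}$, finding an $\epsilon$-NE costs $2^{\Omega(n)}$ bits in the worst case, even when all rankings are public.*

The choice of rule matters. Suppose a $1-1/m$ fraction of ballots rank $b$ first and $a$ second, and the rest rank $a$ first and $b$ last. Then $a$ is a Borda winner. By (3) its distortion is $1-1/m$, the same as the worst case of uninformed play.

### 5.2 Rankings of All Joint Actions

Gemp et al. observe that comparisons across contexts are unnecessary for defining an equilibrium. For approximating the hidden one, they make an exponential difference. Utilities in $[0,1]$ are consistent with an ordinal game if each $u_i$ represents player $i$'s weak order on $\mathcal A^n$.

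**Theorem 3.** *(a) Every finite ordinal game has a profile that is a $(1/e)$-NE for all consistent utilities. For each $\epsilon<1/e$, some ordinal game with sufficiently many players and actions has no profile that is an $\epsilon$-NE for all consistent utilities.*

*(b) If the ordinal game is public, then for every $\epsilon\in(0,1)$ an $\epsilon$-NE can be elicited with $n\lceil1/\epsilon\rceil\lceil\log_2(m^n+1)\rceil$ bits.*

The proof is in Appx. E. The constant $1/e$ arises from the same hedging over thresholds as in minimax-regret pricing [7]. Part (b) uses the threshold idea of [2].

## 6 Conclusion

For a fixed number of actions and many players, the best worst-case approximation to Nash equilibrium that subexponential elicitation can achieve equals the distortion of the best voting rule. Context-ordinal equilibria attain it with no numbers. Further elicitation becomes effective once players also rank outcomes across contexts.

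The threshold is a many-player phenomenon. With two players, communication polylogarithmic in $m$ already yields a $0.382$-NE [11]. The trade-off for few players and many actions remains open, as does the best exponent $c$ in Theorem 2.

## A Scenarios and the Coin

**Proof of Lemma 1.** Let $\pi$ attain $D$. A scenario consists of an action $b$ and a vector $w_\beta\in\beta$ for each ballot. Its gain vector is $r(a)=\sum_\beta\pi(\beta)(w_\beta(b)-w_\beta(a))$.

For every lottery $x$, some scenario has $r\cdot x>D-\delta$. By compactness, finitely many scenarios suffice for all $x$. The minimax theorem gives a mixture of them whose gain is at least $D-\delta=\epsilon+5\delta$ at every action.

Round $\pi$ to a distribution with denominator $q$, and the mixture to one with denominator $2^L$. For a large prime $q$ and large $L$, this loses at most $\delta$. Listing the ballots and scenarios with multiplicity proves the lemma. ∎

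**Proof of Lemma 2.** Choose $\kappa>0$ such that $\max_bw^a(b)-w^a(a)>\epsilon+2m\kappa$ for all $a$. We use the folklore hat-guessing construction. A *team* has $m$ players, indexed by $i\in\mathbb Z_m$. Player $i$ has utility vector $w^c$, where
$$
c=i-\sum_{i'\ne i}a_{i'}\pmod m .
$$

Suppose each member $i$ of a team plays some action $a^*_i$ with probability at least $1-\kappa$. Consider the member $i=\sum_{i'}a^*_{i'}\bmod m$. With probability at least $1-m\kappa$ the team plays $a^*$, and her vector is then $w^{a_i^*}$. Gains lie in $[-1,1]$, so switching to the best action of that vector gains more than $\epsilon$ in expectation.

In an $\epsilon$-NE, every team therefore has a member whose strategy $x$ satisfies $\sum_ax_a^2\le\max_ax_a\le1-\kappa$. Since $q>m$ is prime, every $q$th root of unity $\omega\neq1$ satisfies
$$
\big|\mathbb E_{a\sim x}\,\omega^a\big|^2=\sum_{a,a'}x_ax_{a'}\operatorname{Re}\omega^{a-a'}\le1-\kappa\big(1-\cos(2\pi/q)\big)<1 .
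$$
Take many disjoint teams. By independence, every nontrivial Fourier coefficient of $Z$ tends to zero as their number grows, uniformly over $\epsilon$-NE. Fourier inversion completes the proof. ∎

## B The Embedding

We prove Lemma 3. Work in $\mathbb R^{\{0,\dots,N\}}$, with basis vectors $e_v$ and the usual norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Let $|G|$ consist of all points $e_v$, together with the segments $[e_u,e_v]$ for the edges of $G$. Let
$$
\mathcal C_G=\{s\gamma:0\le s\le1,\ \gamma\in|G|\}.
$$
All Lipschitz constants in this appendix are absolute.

**A retraction onto the cone.** For a vector $c$, let $\ell(c)$ be the maximum of $0$ and the numbers $\min(c_u,c_v)$ over distinct nonadjacent vertices $u,v$. Put
$$
c'=(c-\ell(c)\mathbf 1)_+,\qquad R_G(c)=c'/\max(1,\|c'\|_1).
$$
Let $v_1,v_2,v_3$ index the three largest coordinates of $c$, with ties broken by index. If $v_1$ and $v_2$ are nonadjacent, then $\ell(c)=(c_{v_2})_+$. Otherwise $\ell(c)=(c_{v_3})_+$, because $G$ has no triangle.

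So $R_G(c)$ lies in $\mathcal C_G$ and is supported on those of $v_1,v_2$ at which $c$ is positive. It depends on $G$ only through whether these two vertices are adjacent. The map $R_G$ fixes $\mathcal C_G$ pointwise. It is Lipschitz from $\ell_\infty$ to $\ell_1$, because $\ell$ is $1$-Lipschitz and $c'$ has at most two nonzero entries.

**A map on the cone.** For $\gamma\in|G|$ and $t\in[-1,1]$, let $\gamma\oplus t$ be the point reached by moving a signed distance $t$ along the path. Edges have length one, and motion stops at the ends.

This operation is Lipschitz in $\ell_1$. Indeed, $\ell_1$ distance is at most twice path distance. Conversely, two points of $|G|$ either have $\ell_1$ distance $2$, or have path distance at most their $\ell_1$ distance. Define
$$
\varphi_G(s\gamma)=\begin{cases}e_0,& 0\le s\le\frac14,\\ (2-4s)\,e_0+(4s-1)\,\big(\gamma\oplus(-1)\big),&\frac14\le s\le\frac12,\\ \gamma\oplus(4s-3),&\frac12\le s\le1.\end{cases}
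$$
The pieces agree where they meet, and the map is constant near the apex. So $\varphi_G$ is Lipschitz. We have $\|\varphi_G(x)\|_1=1$, and $\varphi_G(x)$ depends only on the edges incident with the support of $x$.

**Its fixed points.** Suppose $R_G(\varphi_G(x))=x=s\gamma$. We show that $\gamma=e_v$ for a defect $v$.

- If $s\le\frac14$, the left side is $e_0$, which has mass one. This is impossible.
- If $s\ge\frac12$, the left side is $\gamma\oplus(4s-3)$. Hence $s=1$ and $\gamma\oplus1=\gamma$. So $\gamma$ is a vertex with no successor.
- Otherwise, let $v$ be the last vertex along the path in the support of $\gamma$. It must equal $0$ or lie in the support of $\gamma\oplus(-1)$. Neither can happen if $v$ has a predecessor. So $\gamma=e_v$, where $v$ has no predecessor. Also $v\ne0$, since otherwise the left side is $e_0$.

Now let $F$ be the empty set, a vertex or an edge, and suppose $F$ contains no defect. On the compact set of $x\in\mathcal C_G$ supported in $F$, the displacement $\|R_G(\varphi_G(x))-x\|_1$ is continuous and positive. It is determined by the graph induced on $F$, its neighbors and $0$. This graph has at most five vertices, so there are finitely many cases up to relabeling. Hence there is an absolute $c_1>0$ such that
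$$
\|R_G(\varphi_G(x))-x\|_1\ge c_1\quad\text{whenever the support of }x\in\mathcal C_G\text{ contains no defect.} \tag{4}
$$

**Reducing the dimension.** Let $\Lambda_R$ bound the Lipschitz constant of every $R_G$, and choose $\mu>0$ with $2\mu\Lambda_R<c_1$. By Hoeffding's inequality and a union bound, there are $N+1=\lfloor e^{\mu^2k/4}\rfloor$ vectors $\psi_v\in\{\pm1\}^k$ with $|\langle\psi_u,\psi_v\rangle|\le\mu$ for $u\neq v$. Put $Ez=\sum_vz_v\psi_v$ and $(E^*y)_v=\langle\psi_v,y\rangle$. Then
$$
\|Ez\|\le\|z\|_1,\qquad\|E^*y\|_\infty\le\|y\|,\qquad\|E^*Ez-z\|_\infty\le\mu\|z\|_1 .
$$
Let $f_G=E\circ\varphi_G\circ R_G\circ E^*$, and let $T(y)$ index the two largest coordinates of $E^*y$. This map is Lipschitz, has norm at most one, and satisfies (i).

For (ii), suppose $\|f_G(y)-y\|\le\mu$, and put $x=R_G(E^*y)$. Then $\|E^*y-\varphi_G(x)\|_\infty\le2\mu$. Applying $R_G$ gives $\|x-R_G(\varphi_G(x))\|_1<c_1$. By (4), the support of $x$ contains a defect, and this support lies in $T(y)$. ∎

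## C Tie-Breaking

We prove Lemma 4 by pushing the coordinates away from zero in boundedly many stages, at decreasing scales.

**A spreading map.** There are $\theta\in(0,1)$ and $C\ge2$, depending only on $\eta$, with the following property. For $d=Ck$, some linear map $A:\mathbb R^k\to\mathbb R^d$ satisfies
$$
\|Ay\|\le3\quad\text{and}\quad\#\{g:|(Ay)_g|<\theta\}\le\eta d/2\qquad\text{whenever }\|y\|=1. \tag{5}
$$

To see this, take independent $N(0,1/k)$ entries. A standard Gaussian $d\times k$ matrix has largest singular value above $\sqrt d+\sqrt k+t$ with probability at most $e^{-t^2/2}$ [12]. So the first bound fails with probability at most $e^{-d/2}$.

For a fixed unit vector $y$, the entries of $Ay$ are independent standard normals. The probability that at least $\eta d/4$ of them are below $2\theta$ in absolute value is at most $2^d(2\theta)^{\eta d/4}$. For small $\theta$, this is at most $e^{-d}$.

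Take a net of the unit sphere with mesh $\lambda=\theta\sqrt\eta/6$ and at most $(3/\lambda)^k$ points. For large $C$, its size is at most $e^{d/2}$. Given the first bound, moving to the nearest net point changes at most $9\lambda^2d/\theta^2=\eta d/4$ entries by more than $\theta$. So (5) fails with probability at most $2e^{-d/2}<1$.

**An almost outward direction.** Let $\zeta=\eta\theta^2/20$. For $y\in\mathbb R^k$, put $y'=y/(\zeta\mu)$ and
$$
O_G(y)=\frac{y'-f_G(y')}{\max\big(\mu,\|y'-f_G(y')\|\big)} .
$$
This map is tame. By Lemma 3(ii), $\|O_G(y)\|=1$ on clean inputs. Since $\langle y'-f_G(y'),y'\rangle\ge\|y'\|^2-\|y'\|\ge-\frac14$, every $y$ satisfies
$$
\langle O_G(y),y\rangle\ge-\zeta. \tag{6}
$$

**One stage.** Let $\chi$ be the odd function that equals $t$ on $[0,1]$, equals $2-t$ on $[1,2]$, and vanishes on $[2,\infty)$. Apply it coordinatewise. Let $A^*$ be the adjoint of $A$ for the normalized inner products. Given $z\in\mathbb R^d$ and a scale $s>0$, define
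$$
v=A\,O_G\big(A^*\chi(z/s)\big),\qquad z'=z+\tfrac s2\operatorname{clip}(v),\qquad s'=\theta s/8 .
$$
Let $U=\{g:|z_g|<2s\}$ and $U'=\{g:|z'_g|<2s'\}$ be the sets of near-ties before and after the stage.

If $g\in U'$, then $|z_g/s+\operatorname{clip}(v_g)/2|<\theta/4$. Hence $|z_g/s|<1$. It follows that $U'\subseteq U$, and that for $g\in U'$,
$$
v_g\,\chi(z_g/s)\le-\tfrac12|v_g|\min(|v_g|,1)+\tfrac\theta4|v_g| .
$$
The right side is at most $-\theta^2/4$ when $|v_g|\ge\theta$, and at most $\theta^2/32$ otherwise.

Suppose the stage is clean and $|U'|>\eta d$. By (5), the indices in $U'$ contribute at most
$$
\frac\eta2\Big(-\frac{\theta^2}4+\frac{\theta^2}{32}\Big)\le-2\zeta
$$
to $\langle v,\chi(z/s)\rangle$. The indices outside $U$ contribute zero. By Cauchy–Schwarz, those in $U\setminus U'$ contribute at most $3\sqrt{|U\setminus U'|/d}$. The total is at least $-\zeta$ by (6). Therefore
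$$
|U\setminus U'|\ge\zeta^2d/9. \tag{7}
$$

**Iteration.** Start with $z=t$ and $s=\alpha$, and run $\lceil9/\zeta^2\rceil$ stages. Let $P_G(t)$ be the final vector, and let $\tau$ be twice the final scale. The number of stages and the scales are constants, so $P_G$ is tame.

Each stage moves a coordinate by at most half the current scale. The total movement is at most $\alpha$, which gives (i).

Now let $t$ be clean. The sets of near-ties are nested. If the last one had more than $\eta d$ elements, then (7) would hold at every stage and would remove all $d$ indices. This contradiction gives (ii). ∎

## D Distortion of Common Ballots

We prove Proposition 2, using the identity $w(b)-w\cdot x=\sum_ax_a(w(b)-w(a))$.

**Rankings.** For a fixed weak order, this expression is at most $\sum_{a\prec b}x_a$. The bound is approached as $w$ tends to the indicator of $\{a:a\succeq b\}$. This proves (3). By the minimax theorem, and then by choosing $x=y$,
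$$
\min_x\operatorname{dist}(x,\pi)=\max_{y\in\Delta^{\mathcal A}}\min_x\sum_{a,b}x_ay_b\,\pi(b\succ a)\le\max_y\frac{1-|y|^2}2=\frac{m-1}{2m}.
$$
For equality, let $\pi$ be uniform over the $m$ cyclic shifts of a strict order. A uniformly random $b$ then beats any fixed action with probability $(m-1)/(2m)$.

**Intervals.** Suppose action $a$ receives the $t_a$-th interval. The supremum is then
$$
\frac1J\sum_ax_a\big(t_b-t_a+\mathbf 1[a\ne b]\big).
$$
The same minimax argument bounds $D$ by $\max_y(1-|y|^2)/J=(1-1/m)/J$. Equality holds when all actions receive the same interval. The case $J=1$ is the case of no information.

**One best action.** If the ballot names $t$, the supremum is the mass of $x$ outside $\{b,t\}$. Viewing $\pi$ as a distribution over actions,
$$
\operatorname{dist}(x,\pi)=1-\pi\cdot x-\min_bx_b(1-\pi_b).
$$
For uniform $\pi$, this is at least $(1-1/m)^2$. If $\pi$ is a point mass, then $x=\pi$ gives zero. Otherwise take $x_b=c/(1-\pi_b)$, where
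$$
\frac1c=\sum_b\frac1{1-\pi_b}\ge\frac{m^2}{m-1}.
$$
Then $\pi\cdot x=1-mc$, and the distortion is $(m-1)c\le(1-1/m)^2$. ∎

## E Ordinal Games

**Proof of Theorem 3(a), existence.** Let $O_1\subset O_2\subset\cdots$ be the upper contour sets of player $i$'s order. Every consistent utility is a constant plus a nonnegative combination of their indicators, with total weight at most one. It suffices to bound her regret for each indicator.

Fix $x_{-i}$, and let $S_b(l)=\Pr[(b,a_{-i})\in O_l]$. Put $V_0=1/e$ and $V_l=\max(1/e,\max_bS_b(l))$. Whenever $V_l>V_{l-1}$, add mass $(V_l-V_{l-1})/V_l$ to an action $b$ with $S_b(l)=V_l$. The total mass is at most $\sum_l\ln(V_l/V_{l-1})\le1$. Assign the remainder arbitrarily, obtaining a lottery $x_i$.

Each $S_b$ is nondecreasing in $l$, so for every $l$,
$$
\sum_ax_i(a)S_a(l)\ge\sum_{l'\le l}(V_{l'}-V_{l'-1})\ge\max_bS_b(l)-1/e .
$$
The lotteries with regret at most $1/e$ for all these indicators thus form a nonempty convex set. This set has a closed graph in $x_{-i}$. Kakutani's theorem gives the required profile.

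**Proof of Theorem 3(a), tightness.** Given $0\le\epsilon<1/e$, choose $m$ with $(1-1/m)^m>\epsilon$, and put $p_b=(1-1/m)^b$. Take the game of Lemma 2 with $w^a=\mathbf 1-e_a$, and give its players the orders induced by these utilities.

Add one more player. Viewing $Z$ as an element of $\{0,\dots,q-1\}$, her action $b$ yields prize $b+1$ if $Z<qp_b$, and prize $0$ otherwise. She ranks joint actions by her prize.

Suppose a profile is an $\epsilon$-NE for all consistent utilities, and let $x$ be her strategy. Then the law of $Z$ is within $\xi$ of uniform. The indicator of a prize of at least $b+1$ is a limit of consistent utilities. Considering her deviation to $b$ gives
$$
p_b-\sum_{a\ge b}x_ap_a\le\epsilon+2(\xi+1/q)\qquad\text{for every }b .
$$
Average these inequalities with weights $\lambda_0=p_{m-1}$ and $\lambda_b=p_{m-1}/(mp_b)$ for $b\ge1$. These weights satisfy $\sum_{b\le a}\lambda_b=p_{m-1}/p_a$, so they sum to one. The left side becomes
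$$
p_{m-1}\Big(1+\frac{m-1}m\Big)-p_{m-1}=\Big(1-\frac1m\Big)^m .
$$
This is a contradiction for large $q$ and small $\xi$.

**Proof of Theorem 3(b).** For each $t=1,\dots,\lceil1/\epsilon\rceil$, player $i$ reports how many joint actions have $u_i\ge t\epsilon$. Together with her public order, these counts determine $\tilde u_i=\epsilon\lfloor u_i/\epsilon\rfloor$. Since $0\le u_i-\tilde u_i<\epsilon$, every Nash equilibrium of $\tilde u$ is an $\epsilon$-NE of $u$. ∎
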